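# Inference in High-order Semi-Markov Conditional Random Fields in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuong et al. (2014) showed that inference in high-order semi-Markov conditional random fields takes polynomial time when the label patterns are few. For an input of length $T$, segments of length at most $L$, and patterns with $N$ distinct prefixes, their algorithms take at least order $TLN$ operations. Later refinements of the transition step do not remove this product. We give exact algorithms that are polynomially faster, and we determine the optimal exponent. Suppose that $r$ patterns carry features that depend jointly on both ends of a segment, and that $N=\Theta(rL^\kappa)$. Then the partition function and the marginals can be computed in $O(TrL^{\omega(\kappa)-1+\varepsilon})$ operations, where $\omega(\kappa)$ is the exponent of rectangular matrix multiplication. In the worst case, every straight-line program needs $\Omega(TrL^{\omega(\kappa)-1})$ operations, and every sum-product dynamic program needs $\Omega(TLN)$. Current bounds on $\omega(\kappa)$ give the cost $O(T(rL+N\sqrt L)L^\varepsilon)$ for all models. We also speed up exact decoding polynomially and bound the numerical precision that the algorithms require.

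**Keywords:** semi-Markov conditional random field, high-order feature, segmentation, matrix multiplication, arithmetic complexity

## 1. Introduction

Segmentation tasks ask us to cut a sequence into pieces and label each piece. Conditional random fields (CRFs; Lafferty et al., 2001) have been extended in two ways that suit such tasks. Semi-Markov CRFs (semi-CRFs) score whole segments (Sarawagi and Cohen, 2004), and high-order CRFs score selected patterns of consecutive labels (Ye et al., 2009).

Cuong et al. (2014) combined the two extensions. Their main result is that the partition function, the marginals and the best segmentation can be computed in polynomial time, using prefixes of the patterns as states. For segments of length one, Takhanov and Kolmogorov (2013) removed the dependence on the number of labels, and they conjectured that their algorithms extend to semi-CRFs. A direct extension costs $TLN$, because it visits each of the roughly $TL$ candidate segments once for each of the $N$ states.

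The input is often much smaller than $TLN$. Most prefixes of a long pattern carry no feature of their own. Moreover, many high-order features are transition indicators, tests on the words near one boundary, or sums over the words of the segment, and each of these is a start term plus an end term. If only $r$ patterns have features of any other kind, the input consists of $O(T(rL+N))$ numbers. For example, $r$ is at most the number of labels when only zeroth-order features examine a segment as a whole. Taking $r$ to be the number of patterns gives the full model of Cuong et al. (2014).

In this paper, we group the states into at most $r+1$ classes that each share one matrix of segment weights. We then order the computation so that each class is processed by matrix products, although the classes depend on one another at every position. Table 1 shows the resulting bounds. When $N\le r\sqrt L$, the cost is within a factor $L^\varepsilon$ of the input size. When $N/r$ is a large power of $L$, the cost is $TN$ times a small power of $L$.

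| Method | Partition function and marginals | Decoding |
|---|---|---|
| Cuong et al. (2014) | $TL\lvert\mathcal P\rvert(n^2+M)$ | $TLn\lvert\mathcal P\rvert$ |
| Direct extension of Takhanov and Kolmogorov (2013) | $TLN$ | $TLN$, up to a logarithm |
| This paper | $T(rL+N\sqrt L)L^\varepsilon$, and $T(rL^\kappa+N)L^{1/(4\kappa)+\varepsilon}$ for every fixed $\kappa\ge1/2$ | $TLN/\min(L,N/r)^{0.002}$ expected; see Theorem 2(b) for integer scores |

Table 1: Operation counts with $n$ labels and $M$ patterns. The forward-state set $\mathcal P$ of Cuong et al. (2014) satisfies $n|\mathcal P|\ge N$. We write $TL$ for their factor $T^2$ and omit their precomputation.

We also prove that, as a function of $\omega(\kappa)$, our exponent for the partition function is optimal among straight-line programs. This lower bound uses no unproved hypothesis.

## 2. Algorithms for Long Segments

This section describes the algorithms and their costs. The supporting lemmas are in Appendix A.

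### 2.1 High-order Semi-CRFs

Let $\mathcal Y$ be a set of $n$ labels. Let $\mathcal Z$ be a set of $M$ nonempty label patterns of length at most $\ell$. By adding patterns without features, we may assume $\mathcal Y\subseteq\mathcal Z$. Fix an input $\mathbf x$ of length $T\ge L$.

We index segments by their boundaries. A pair $(u,v)$ is *admissible* if $0\le u<v\le T$ and $v-u\le L$. The segment $(u,v,y)$ gives label $y$ to positions $u+1,\dots,v$. A segmentation is a sequence of admissible segments $(u_t,v_t,y_t)$ that starts at $0$, ends at $T$, and satisfies $u_{t+1}=v_t$.

Feature $i$ has a pattern $\mathbf z^i$, a function $g_i(\mathbf x,u,v)$ and a parameter $\lambda_i$. Put
$$w_{\mathbf z}(u,v)=\exp\Big(\sum_{i:\mathbf z^i=\mathbf z}\lambda_i g_i(\mathbf x,u,v)\Big).$$
Write $\mathbf z\preceq\mathbf z'$ if $\mathbf z$ is a suffix of $\mathbf z'$. The weight of a segmentation is
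$$\prod_t\ \prod_{\mathbf z\in\mathcal Z:\ \mathbf z\preceq y_1\dots y_t}w_{\mathbf z}(u_t,v_t).$$
The partition function $Z$ is the sum of these weights, and dividing by $Z$ gives probabilities. Logarithms of weights are called *scores*.

A feature is *separable* if it is given as $g_i'(\mathbf x,u)+g_i''(\mathbf x,v)$. Sums over the positions of a segment have this form, by taking prefix sums. Let $\mathcal R\subseteq\mathcal Z$ be any nonempty set containing every pattern that has a non-separable feature. We call its members *segmental* and put $r=|\mathcal R|$. Every other pattern satisfies
$$w_{\mathbf z}(u,v)=a_{\mathbf z}(u)\,b_{\mathbf z}(v).$$
The input to inference consists of the tables $w_{\mathbf z}$ for $\mathbf z\in\mathcal R$ and the vectors $a_{\mathbf z},b_{\mathbf z}$ for $\mathbf z\notin\mathcal R$.

Let $P(u,v,\mathbf z)$ be the probability that $\mathbf z$ occurs with $(u,v)$ as its last segment. By *the marginals* we mean:

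- the values $P(u,v,\mathbf z)$ for $\mathbf z\in\mathcal R$;
- the sums $\sum_vP(u,v,\mathbf z)$ and $\sum_uP(u,v,\mathbf z)$ for all $\mathbf z\in\mathcal Z$.

These determine every expected feature sum. With $\mathcal R=\mathcal Z$, they include all the marginals of Cuong et al. (2014).

We leave feature evaluation out of our bounds. If there are $m$ constant-time features, of which $m'$ are non-separable, then evaluating them and summing them against the marginals adds $O(T(m'L+m))$ operations.

### 2.2 Notations

**States.** Let $\mathcal Q$ be the set of prefixes of patterns, including the patterns themselves and the empty sequence $\varnothing$. Put $N=|\mathcal Q|-1$, so that $r\le M\le N$. Let $\sigma(\mathbf z)$ be the longest suffix of $\mathbf z$ in $\mathcal Q$. For a nonempty state $\mathbf q$ with last label $y$, define
$$\operatorname{In}(\mathbf q)=\{\mathbf p\in\mathcal Q:\sigma(\mathbf py)=\mathbf q\}.$$
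The order $\preceq$ makes $\mathcal Q$ a tree rooted at $\varnothing$, the failure tree of Aho and Corasick (1975). It depends only on $\mathcal Z$ and is built once.

**Classes.** The *class* $c(\mathbf q)$ is the longest suffix of $\mathbf q$ in $\mathcal R\cup\{\varnothing\}$. A segment that leads to state $\mathbf q$ has weight
$$\Psi_{\mathbf q}(u,v)=\prod_{\mathbf z\in\mathcal Z:\ \mathbf z\preceq\mathbf q}w_{\mathbf z}(u,v)=A_{\mathbf q}(u)\,H_{c(\mathbf q)}(u,v)\,B_{\mathbf q}(v).\tag{1}$$
Here $H_c$ is the product of $w_{\mathbf z}$ over the segmental suffixes of $c$. The factors $A_{\mathbf q}$ and $B_{\mathbf q}$ are the products of $a_{\mathbf z}$ and $b_{\mathbf z}$ over the non-segmental patterns $\mathbf z\preceq\mathbf q$. We set $H_c$ and $\Psi_{\mathbf q}$ to zero on inadmissible pairs. Passing down the tree computes all of $A$, $H$ and $B$ in $O(T(rL+N))$ operations. We never tabulate $\Psi$.

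For a parameter $k$, we split the nonempty states of each class into *batches* of at most $k$ states, using at most $r+1+N/k$ batches in total.

**Blocks.** Let $L'$ be the least power of two with $L'\ge L$. For $1\le j\le T$, put $h_j=\gcd(j,L')$ and
$$U_j=\{j-h_j,\dots,j-1\},\qquad V_j=\{j,\dots,\min(j+h_j-1,\ j+L-1,\ T)\}.$$
We call $U_j\times V_j$ *block $j$*. Every admissible pair lies in exactly one block (Lemma 3).

**Exponents.** Let $\omega(\kappa)$ be the infimum of those $\tau$ for which an $h\times h$ matrix can be multiplied by an $h\times\lceil h^\kappa\rceil$ matrix in $O(h^\tau)$ operations. It is unchanged when the three dimensions are permuted, is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, and is at least $\max(2,1+\kappa)$ (Lotti and Romani, 1983; Bürgisser et al., 1997).

### 2.3 Training

The log-likelihood and its gradient require $Z$ and the marginals for each training sequence.

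#### 2.3.1 Partition Function

Let $\alpha(v,\mathbf q)$ be the total weight of the segmentations of the first $v$ positions whose label sequence has state $\mathbf q$. Thus $\alpha(0,\varnothing)=1$, and all other values with $v=0$ or $\mathbf q=\varnothing$ are zero. By Lemma 1, for $\mathbf q\ne\varnothing$,
$$\gamma(u,\mathbf q)=\sum_{\mathbf p\in\operatorname{In}(\mathbf q)}\alpha(u,\mathbf p),\qquad \alpha(v,\mathbf q)=\sum_u\gamma(u,\mathbf q)\Psi_{\mathbf q}(u,v).\tag{2}$$
The first equation defines $\gamma$. We call it the *transition step*, and it costs $O(N)$ per boundary (Lemma 2).

We evaluate the second equation block by block. Compute $\gamma(0,\cdot)$ and set $\alpha(v,\cdot)=0$ for $v>0$. Then, for $j=1,\dots,T$:

1. For each batch $G$, of class $c$, form the matrices
$$F(\mathbf q,u)=\gamma(u,\mathbf q)A_{\mathbf q}(u),\qquad H(u,v)=H_c(u,v)\qquad(\mathbf q\in G,\ u\in U_j,\ v\in V_j).$$
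Compute $FH$ and add $(FH)(\mathbf q,v)B_{\mathbf q}(v)$ to $\alpha(v,\mathbf q)$.
2. Compute $\gamma(j,\cdot)$ from $\alpha(j,\cdot)$.

Step 1 reads $\gamma(u,\cdot)$ only for $u<j$. Every admissible pair ending at $j$ lies in exactly one block, and that block has index at most $j$. By (1) and induction, $\alpha(j,\cdot)$ therefore equals the value in (2) when step 2 reads it. Finally, $Z=\sum_{\mathbf q}\alpha(T,\mathbf q)$.

#### 2.3.2 Expected Feature Sum

Let $\beta(u,\mathbf p)$ be the total weight of all continuations from boundary $u$ and state $\mathbf p$. Then $\beta(T,\cdot)=1$, and for $u<T$,
$$\eta(u,\mathbf q)=\sum_v\Psi_{\mathbf q}(u,v)\beta(v,\mathbf q),\qquad \beta(u,\mathbf p)=\sum_{\mathbf q:\ \mathbf p\in\operatorname{In}(\mathbf q)}\eta(u,\mathbf q).\tag{3}$$
Start with $\eta=0$ and visit the blocks in the order $j=T,\dots,1$. For each batch, form
$$E(v,\mathbf q)=B_{\mathbf q}(v)\beta(v,\mathbf q)\qquad(v\in V_j,\ \mathbf q\in G),$$
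and add $A_{\mathbf q}(u)(HE)(u,\mathbf q)$ to $\eta(u,\mathbf q)$. This reads $\beta(v,\cdot)$ only for $v\ge j$. All pairs starting at $j-1$ lie in blocks of index at least $j$. Hence $\eta(j-1,\cdot)$ is now complete, and we compute $\beta(j-1,\cdot)$.

The probability that $(u,v)$ is a segment leading to state $\mathbf q$ is
$$\pi(u,v,\mathbf q)=\gamma(u,\mathbf q)\Psi_{\mathbf q}(u,v)\beta(v,\mathbf q)/Z.$$
There are too many of these values to list, but a third matrix product gives their sums over a batch:
$$\sum_{\mathbf q\in G}\pi(u,v,\mathbf q)=H(u,v)\,(EF)(v,u)/Z.\tag{4}$$
We have $P(u,v,\mathbf z)=\sum_{\mathbf q\succeq\mathbf z}\pi(u,v,\mathbf q)$. For $\mathbf z\in\mathcal R$, the condition $\mathbf q\succeq\mathbf z$ is equivalent to $c(\mathbf q)\succeq\mathbf z$. We therefore add (4) over the batches of each class and take subtree sums over the classes. The subtree sums cost $O(r)$ per admissible pair.

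The remaining marginals are
$$\sum_vP(u,v,\mathbf z)=\frac1Z\sum_{\mathbf q\succeq\mathbf z}\gamma(u,\mathbf q)\eta(u,\mathbf q),\qquad \sum_uP(u,v,\mathbf z)=\frac1Z\sum_{\mathbf q\succeq\mathbf z}\alpha(v,\mathbf q)\beta(v,\mathbf q).$$
These are subtree sums over $\mathcal Q$ and cost $O(TN)$ in total. Appendix B works through a small example of the forward pass.

### 2.4 Decoding

To find a segmentation of maximum weight, we use scores and replace $(+,\times)$ by $(\max,+)$ in either (2) or (3). The blocks and batches stay the same, and the matrix products become $(\max,+)$ products. Once the table is filled, each segment of an optimal solution is recovered by scanning $O(L)$ boundaries and $O(N)$ states or transition intervals. Recovery thus takes $O(T(L+N))$ time.

The $(\max,+)$ products are easier when earlier labels have a bounded effect on the score of a segment. Let $D\ge1$ be an integer such that
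$$|\log\Psi_{\mathbf q}(u,v)-\log\Psi_{\mathbf q'}(u,v)|\le D\tag{5}$$
for all admissible $(u,v)$ and all states $\mathbf q,\mathbf q'$ with the same last label. Zeroth-order scores cancel in (5), so they are unrestricted. Appendix A.5 shows that, for integer scores, each product in the backward pass then reduces to one ordinary product of integer matrices.

### 2.5 Time Complexity

Fix constants $\kappa\ge0$ and $\varepsilon>0$, and put
$$K=T\,(r+NL^{-\kappa})\,L^{\omega(\kappa)-1}.$$
Note that $K\ge T(rL+N)$.

**Theorem 1** *For every high-order semi-CRF, the partition function and the marginals can be computed exactly in $O(KL^\varepsilon)$ arithmetic operations. If $h\times h$ matrices can be multiplied in $O(h^\tau)$ operations, where $2<\tau\le3$, they can also be computed in*
$$O\big(TLN/\min(L,N/r)^{3-\tau}\big)\tag{6}$$
*operations.*

**Proof** Forming the matrices and using their products takes time linear in their sizes, which we charge to the products. All other work costs $O(T(rL+N))$, which is within both bounds. For each power of two $h\le L'$, at most $T/h$ blocks have $h_j=h$. Each of them needs three products per batch, with dimensions at most $h,h,k$ in some order.

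For the first bound, take $k=\lceil L^\kappa\rceil$. There are $O(r+NL^{-\kappa})$ batches. Each product splits into $O((L/h)^\kappa)$ products with dimensions $h,h,\lceil h^\kappa\rceil$. One batch therefore costs
$$O\Big(\sum_h\frac Th\Big(\frac Lh\Big)^{\kappa}h^{\omega(\kappa)+\varepsilon}\Big)=O\big(TL^{\omega(\kappa)-1+\varepsilon}\big).$$
The sum is geometric and increasing because $\omega(\kappa)-1-\kappa+\varepsilon>0$.

For (6), take $k=\lceil N/r\rceil$, which gives at most $2r+1$ batches. Cutting a product into squares of side $\min(h,k)$ costs $O(h^2k/\min(h,k)^{3-\tau})$. After multiplication by $T/h$, this expression grows by a factor of at least $2^{\tau-2}$ when $h$ doubles. The term $h=L'$ dominates and gives (6). ∎

Recent preprints extending the bound $\omega(1)\le9/4$ (OpenAI, 2026) show that
$$\omega(\kappa)=2\quad(\kappa\le\tfrac12),\qquad \omega(\kappa)\le1+\kappa+\frac1{4\kappa}\quad(\kappa\ge\tfrac12)$$
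(Uznański, 2026; Amanov et al., 2026; Li, 2026). Substituting these gives the entry in Table 1. Theorem 1 itself does not depend on them. For instance, the older result $\omega(0.3)=2$ of Le Gall (2012) already gives $O(T(rL+NL^{0.7})L^\varepsilon)$.

Below, $\tilde O$ hides factors polylogarithmic in the parameters. The condition $\mathcal Y\subseteq\mathcal R$ can always be met by increasing $r$ by at most $n$.

**Theorem 2**

*(a) If the $(\max,+)$ product of $h\times h$ matrices takes $O(h^\tau)$ time, where $2<\tau\le3$, then exact decoding takes time (6). In particular, decoding with arbitrary real scores takes expected time $O(TLN/\min(L,N/r)^{0.002})$.*

*(b) Suppose that $\mathcal Y\subseteq\mathcal R$, that (5) holds, and that the input scores are integers of magnitude $(TN)^{O(1)}$. Then exact decoding takes $\tilde O(\ell D\,KL^\varepsilon)$ bit operations, deterministically.*

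Theorem 1 counts exact operations on real numbers, and fast matrix multiplication involves cancellation. The next theorem bounds the precision needed to control this.

**Theorem 3** *Suppose that $\mathcal Y\subseteq\mathcal R$, that (5) holds, and that the input weights are positive floating-point numbers with $O(\log(TN))$-bit exponents. For every $s\ge1$, the value $\log Z$ and all the marginals can be computed to additive error $2^{-s}$ in $\tilde O((\ell D+s)KL^\varepsilon)$ bit operations.*

Theorems 2 and 3 are proved in Appendices A.5 and A.6.

## 3. Lower Bounds

Fix $T$, $L$, $\mathcal Z$ and $\mathcal R$. A *straight-line program* is a sequence of steps, each applying one of $+,-,\times,/,\exp,\log$ to input weights, real constants or earlier results. It *computes* $Z$ if it is defined and returns $Z$ on a dense open set of positive inputs. It is *monotone* if it uses only $+$, $\times$ and nonnegative constants. Our forward pass is a straight-line program, and the forward algorithm of Cuong et al. (2014) is a monotone one.

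**Theorem 4** *Fix $\kappa\ge0$. For all integers $r_0\ge1$ and $L\ge9$, and every positive multiple $T$ of $L$, there is a model with $r=\Theta(r_0)$ and $N=\Theta(rL^\kappa)$ such that:*

*(a) every straight-line program computing $Z$ has $\Omega(K)=\Omega(TrL^{\omega(\kappa)-1})$ steps;*

*(b) every monotone program computing $Z$ has $\Omega(TLN)$ steps.*

*If $\kappa\le1$, the model can be chosen with $\mathcal R=\mathcal Z$.*

Part (a) also covers programs that read scores or return $\log Z$, since the conversions increase the length by at most a constant factor.

### 3.1 Two Families of Models

Since $Z$ is a polynomial in the input weights, we may evaluate it at weights equal to zero. Put
$$d=\lfloor(L-1)/4\rfloor,\quad k=\lceil d^\kappa\rceil,\quad I=\{d+1,\dots,2d\},\quad J=\{2d+1,\dots,3d\}.$$
Cut the input into windows $[o,o+L]$, where $o$ is a multiple of $L$. For each window and each $e\le r_0$, take matrices of distinct variables $X_{o,e}$, $Y_{o,e}$ and $W_{o,e}$, indexed by $[k]\times I$, $I\times J$ and $J\times[k]$ respectively. Define
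$$\Phi_o=\sum_{e,i,u,v}X_{o,e}(i,u)\,Y_{o,e}(u,v)\,W_{o,e}(v,i),\qquad \Phi=\sum_o\Phi_o.$$
The form $\Phi$ is the direct sum of $r_0T/L$ copies of the matrix multiplication tensor $\langle k,d,d\rangle$. We now embed it in $Z$ in two ways. All weights not specified below are zero.

**Short patterns, for any $\kappa$.** The labels are $\#$, $\mathsf a_1,\dots,\mathsf a_k$ and $\mathsf b_1,\dots,\mathsf b_{r_0}$. The patterns are the labels and the pairs $\mathsf a_i\mathsf b_e$. Only the labels $\mathsf b_e$ are segmental. Thus $r=r_0$ and $N=(r_0+1)(k+1)$. With square brackets denoting indicators, assign:

- to $\mathsf a_i$, the vectors $a(u)=[u\bmod L=0]$ and $b(v)=[v\bmod L\in I]$;
- to $\#$, the vectors $a(u)=[u\bmod L\in\{0\}\cup J]$ and $b(v)=[v\bmod L=0]$;
- to $\mathsf b_e$, the weights $w(o+u,o+v)=Y_{o,e}(u,v)$;
- to $\mathsf a_i\mathsf b_e$, the vectors $a(o+u)=X_{o,e}(i,u)$ and $b(o+v)=W_{o,e}(v,i)$.

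A segmentation of nonzero weight crosses each window either by one segment $\#$, or by three segments $\mathsf a_i\mathsf b_e\#$ with inner boundaries in $o+I$ and $o+J$. Hence
$$Z=\prod_o(1+\Phi_o).\tag{7}$$

**Long patterns, for $\kappa\le1$.** This construction adapts the triangle reduction of Potechin and Shallit (2018). Here $k\le d$. The labels are $\#$ and $\mathsf b_1,\dots,\mathsf b_{r_0}$. The patterns are the labels and the sequences $\#\mathsf b_e^{k+2}\#$, and all of them are segmental. Thus $r=2r_0+1$ and $N=r_0(k+4)+1$.

Give every long pattern the same weight $\theta$ on every admissible pair. Measuring boundaries from the start $o$ of a window, assign:

- to $\#$, weight $1$ on $(0,L)$, $(0,1)$ and $(3d+k,L)$;
- to $\mathsf b_e$, weight $1$ on $(i,i+1)$ and $(3d+i,3d+i+1)$ for $1\le i<k$;
- to $\mathsf b_e$, the weights $X_{o,e}(i,u)$ on $(i,u)$, $Y_{o,e}(u,v)$ on $(u,v)$, and $W_{o,e}(v,i)$ on $(v,3d+i)$.

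Apart from the single segment $(0,L)$, every crossing of a window begins and ends with $\#$. In between, it walks from $1$ to some $i$, jumps through $I$ and $J$ to some $3d+i'$, and walks to $3d+k$. This takes $(i-1)+3+(k-i')$ segments. A long pattern therefore occurs exactly when $i=i'$ and these segments all have the same label. Hence
$$Z=\prod_o(1+\Theta_o+\theta\,\Phi_o),\tag{8}$$
where $\Theta_o$ sums over the other crossings. It is trilinear in $(X,Y,W)$ and independent of $\theta$.

### 3.2 Proof of Theorem 4

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is the least $R$ such that it is a limit of forms of rank at most $R$.

(a) Suppose that a program with $S$ steps computes $Z$. By Lemma 6, the third derivative of $Z$ at any nonnegative point has border rank at most $12S$. Take the point of Section 3.1 with $X=Y=W=0$. Restrict the three arguments of the derivative to the $X$, $Y$ and $W$ coordinates respectively. This does not increase border rank, and it yields the part of $Z$ that is trilinear in $(X,Y,W)$.

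In (7), that part is $\Phi$. In (8), the trilinear parts at $\theta=1$ and $\theta=0$ differ by $\Phi$. In both cases $\Phi$ has border rank at most $24S$.

The rectangular form of the asymptotic sum inequality (Schönhage, 1981; Lotti and Romani, 1983) states the following. If $d\ge2$ and $k\ge d^\kappa$, then a direct sum of $t$ copies of $\langle k,d,d\rangle$ has border rank at least $t\,d^{\omega(\kappa)}$. We apply it over $\mathbb C$, where the limit definition of border rank agrees with the algebraic one (Bürgisser et al., 1997, Chapter 20). This gives
$$24S\ge(r_0T/L)\,d^{\omega(\kappa)}=\Omega(K).$$

(b) Substituting zeros and ones keeps a program monotone. Replace each intermediate polynomial by its at most 16 components that have degree zero or one in each of $X$, $Y$, $W$ and $\theta$. The components of a sum or product are obtained from those of its operands by $O(1)$ monotone steps.

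In (7), the component of degree one in each of $X,Y,W$ is $\Phi$. In (8), the component of degree one in all four is $\theta\Phi$, and we then set $\theta=1$. So a monotone program of length $S$ for $Z$ gives one of length $O(S)$ for $\Phi$.

Schnorr (1976) proved the following. If no monomial of a polynomial divides the product of two other monomials of it, then a monotone program for it needs at least as many additions as there are monomials, minus one. Any two variables of a monomial of $\Phi$ determine the third. A monomial dividing the product of two monomials shares two variables with one of them, and so equals it. The theorem thus applies, and $\Phi$ has $(r_0T/L)kd^2=\Omega(TLN)$ monomials. ∎

### 3.3 Discussions

Theorems 1 and 4 agree up to the factor $L^\varepsilon$ for every fixed $\kappa$. For $\kappa>0$ we have $\omega(\kappa)<2+\kappa$, so no rearrangement of the sums and products in the usual recurrences can attain our bound.

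The gain over $TLN$ requires both $L$ and $N/r$ to be large. If $r=\Theta(N)$, the input itself has size $\Theta(TLN)$, and (6) is linear in it. The best matrix multiplication exponents come with very large constants, and we make no claim about practical running times.

Theorem 4 concerns exact straight-line computation of $Z$. We have not shown that Theorem 2 is optimal. We also leave open the exact exponent for the restricted family with $\mathcal R=\mathcal Z$ and $\kappa>1$.

## 4. Related Work

The model, and the use of pattern prefixes as states, are due to Ye et al. (2009) and Cuong et al. (2014). The closest later work is that of Takhanov and Kolmogorov (2013), who treat $L=1$. In our notation, they compute the partition function in $O(TN)$ time, the marginals in $O(TN\ell)$ time, and the best labeling in $O(TN\log(\ell+1))$ time. Lemma 2 rests on their description of predecessor sets, and (6) with $\tau=3$ is the extension to segments that they anticipated. Vieira et al. (2016) and Svete et al. (2022) study these models as weighted automata. That line of work lowers the cost of transitions and does not address the sum over segment lengths.

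For semi-Markov models, earlier methods share potentials among overlapping segments (Sarawagi, 2006), impose low-rank transitions (Chiu et al., 2021), discard candidate segments (Zaratiana et al., 2023), or reduce memory by streaming (Johnson et al., 2026). We know of no earlier exact algorithm that is polynomially faster than $TLN$ for arbitrary segment weights, and of no earlier tight bound for this problem.

Several of our tools are classical. The block order is the one used for on-line multiplication (Fischer and Stockmeyer, 1974; van der Hoeven, 2002). Related reductions from dynamic programs to batched problems appear in Valiant (1975), Künnemann et al. (2017) and Alman et al. (2024). The encoding of small $(\max,+)$ products as integer products is taken from Alon et al. (1997), and shifting rows and columns to make entries small is used by Bringmann et al. (2017). Lemma 6 follows the truncated power series idea of Strassen (1973). Our contribution is to combine the factorization (1) with these tools, to show that the resulting exponent is optimal, and to control decoding and precision through (5).

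## 5. Conclusion

The worst-case arithmetic cost of the partition function of a high-order semi-CRF with $N=\Theta(rL^\kappa)$ is $TrL^{\omega(\kappa)-1+o(1)}$. The marginals can be obtained within the same bound, whereas sum-product dynamic programs need order $TLN$ operations. Exact decoding also admits a polynomial speedup. When the patterns are short and the high-order scores are small, nearly the same bound holds in bit operations, both for accurate marginals and for decoding with integer scores.

## Appendix A. Correctness of the Algorithms and Supporting Lemmas

Lemmas 1 to 3 justify the forward and backward passes. Lemma 4 is used for decoding and for the precision bound.

**Lemma 1** *For every label sequence $\mathbf z$ and label $y$, we have $\sigma(\mathbf zy)=\sigma(\sigma(\mathbf z)y)$. The same patterns are suffixes of $\mathbf z$ and of $\sigma(\mathbf z)$. Consequently (2), (3) and the formula for $\pi$ hold.*

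**Lemma 2** *Each of the maps $\alpha(u,\cdot)\mapsto\gamma(u,\cdot)$ and $\eta(u,\cdot)\mapsto\beta(u,\cdot)$ can be evaluated with $O(N)$ additions and subtractions. Each can also be evaluated with $O(N\log(2N))$ additions alone, and likewise with $\max$ in place of addition. The $\max$ version of the first map takes $O(N)$ time.*

**Lemma 3** *Every admissible pair lies in exactly one block.*

To *recenter* block $j$ is to replace $A_{\mathbf q}(u)$ by $A_{\mathbf q}(u)B_{\mathbf q}(j)$, and $B_{\mathbf q}(v)$ by $B_{\mathbf q}(v)/B_{\mathbf q}(j)$, within that block. This leaves (1) unchanged. Put $\Delta=(\ell+1)D$.

**Lemma 4** *Assume $\mathcal Y\subseteq\mathcal R$ and (5), and recenter block $j$. For states $\mathbf q,\mathbf q'$ in one batch and $v\in V_j$,*
$$B_{\mathbf q}(v)\le e^{2D}B_{\mathbf q'}(v),\qquad \beta(v,\mathbf q)\le e^{(\ell-1)D}\beta(v,\mathbf q'),\qquad E(v,\mathbf q)\le e^\Delta E(v,\mathbf q').$$
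*The same holds if $\beta$ is defined by maximizing over continuations.*

### A.1 Proof of Lemma 1

The argument is that of Cuong et al. (2014, Lemma 1). A nonempty state that is a suffix of $\mathbf zy$ has the form $\mathbf py$, with $\mathbf p\in\mathcal Q$ and $\mathbf p\preceq\mathbf z$. Hence $\mathbf p\preceq\sigma(\mathbf z)$. It follows that $\mathbf zy$ and $\sigma(\mathbf z)y$ have the same suffixes in $\mathcal Q$, which proves the first claim. The second claim holds because $\mathcal Z\subseteq\mathcal Q$.

Now form a graph with an edge $(u,\mathbf p)\to(v,\mathbf q)$ of weight $\Psi_{\mathbf q}(u,v)$ whenever $(u,v)$ is admissible and $\mathbf p\in\operatorname{In}(\mathbf q)$. The two claims give a weight-preserving bijection between segmentations and paths from $(0,\varnothing)$ to boundary $T$. Splitting paths at their last edge gives (2), at their first edge gives (3), and at a specified segment gives $\pi$. ∎

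### A.2 Proof of Lemma 2

Let $\operatorname{Sub}(\mathbf p)=\{\mathbf p'\in\mathcal Q:\mathbf p\preceq\mathbf p'\}$, and let $\mathbf q^-$ denote $\mathbf q$ without its last label $y$. We have $\sigma(\mathbf py)=\mathbf q$ exactly when $\mathbf q$ is a suffix of $\mathbf py$ and no child of $\mathbf q$ is. All children of $\mathbf q$ end in $y$, so
$$\operatorname{In}(\mathbf q)=\operatorname{Sub}(\mathbf q^-)\setminus\bigcup_{\mathbf t\text{ child of }\mathbf q}\operatorname{Sub}(\mathbf t^-).$$
Subtrees are intervals in depth-first order. If $\mathbf q$ has $t$ children, $\operatorname{In}(\mathbf q)$ is therefore a disjoint union of at most $t+1$ intervals. There are at most $2N$ intervals in total, and they depend only on $\mathcal Z$.

The first map sums an array over these intervals, which prefix sums do in $O(N)$ operations. The second adds a value to each interval, which a difference array does in $O(N)$ operations.

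To avoid subtraction, split each interval into $O(\log(2N))$ dyadic intervals. For the first map, compute the dyadic sums from the bottom up. For the second, add each value to its dyadic intervals and propagate downward. Both procedures also work with $\max$. Finally, range maxima can be found in constant time after linear preprocessing (Bender and Farach-Colton, 2000). ∎

### A.3 Proof of Lemma 3

Let $(u,v)$ be admissible and put $C=\{u+1,\dots,v\}$. The pair lies in block $j$ exactly when $j-h_j\le u<j\le v<j+h_j$, since the other bounds defining $V_j$ then hold automatically. This says that $j$ is the only multiple of $h_j$ in $C$. Equivalently, $j\in C$ and $h_i<h_j$ for all other $i\in C$.

It remains to show that $h_i$ attains its maximum on $C$ only once. Since $|C|\le L'$, the set $C$ contains at most one multiple of $L'$. If two elements have the same value $h<L'$, they are odd multiples of $h$. A multiple of $2h$ then lies between them, so $h$ is not the maximum. ∎

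### A.4 Proof of Lemma 4

Because $\mathcal Y\subseteq\mathcal R$, the common class of $\mathbf q$ and $\mathbf q'$ is nonempty, so they have the same last label. The pairs $(j-1,v)$ and $(j-1,j)$ are admissible. After recentering, (1) and (5) give
$$\frac{B_{\mathbf q}(v)}{B_{\mathbf q'}(v)}=\frac{\Psi_{\mathbf q}(j-1,v)}{\Psi_{\mathbf q'}(j-1,v)}\cdot\frac{\Psi_{\mathbf q'}(j-1,j)}{\Psi_{\mathbf q}(j-1,j)}\le e^{2D}.$$

Next, follow one continuation from both $\mathbf q$ and $\mathbf q'$. After each segment, the two states have the same last label. From the $\ell$-th segment on they are equal, since states have length at most $\ell$. The two weights of the continuation thus differ by a factor of at most $e^{(\ell-1)D}$. Summing or maximizing over continuations gives the second inequality. The third is the product of the first two. ∎

### A.5 Proof of Theorem 2

(a) Run the forward pass with $(\max,+)$ products and the $O(N)$ transition step of Lemma 2. Within a product, $-\infty$ can be represented by a sufficiently negative number. The count leading to (6) applies unchanged. Alman and Vassilevska Williams (2026, Theorem 2) give a Las Vegas algorithm for the $(\min,+)$ product of real $h\times h$ matrices with expected time $O(h^{2.998})$. Negating the entries gives the last claim.

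(b) Run the backward pass on scores, with recentered blocks. In this proof $H$ and $E$ denote the logarithms of the earlier matrices. By Lemma 4, each row of $E$ consists of integers that differ by at most $\Delta$. Put
$$e_v=\max_{\mathbf q}E(v,\mathbf q),\qquad d_u=\max_v\big(H(u,v)+e_v\big).$$
Rows with $d_u=-\infty$ contribute nothing and are skipped. Define
$$\hat E(v,\mathbf q)=E(v,\mathbf q)-e_v,\qquad \hat H(u,v)=H(u,v)+e_v-d_u.$$
The required product has entries $d_u+\max_v(\hat H(u,v)+\hat E(v,\mathbf q))$.

The entries of $\hat E$ lie in $[-\Delta,0]$. The matrix $\hat H$ is nonpositive and has a zero in every row. Each maximum is therefore at least $-\Delta$, and entries of $\hat H$ below $-\Delta$ never attain it.

Let $h=h_j$. In both matrices, replace every entry $t\in[-\Delta,0]$ by $(2h)^{t+\Delta}$ and every smaller entry by zero. Multiply the resulting integer matrices. If a maximum equals $t^*$, the corresponding entry of the product lies between $(2h)^{t^*+2\Delta}$ and $h(2h)^{t^*+2\Delta}$, which determines $t^*$.

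The integers have $O(\Delta\log(2h))$ bits. A fixed rational multiplication scheme, applied recursively with denominators cleared, lengthens them by only $O(\log(2h))$ bits. Each operation counted in the first bound of Theorem 1 thus costs $\tilde O(\Delta)$ bit operations. The transition steps cost $\tilde O(TN)$ by Lemma 2. ∎

### A.6 Proof of Theorem 3

We first bound the error of a single product.

**Lemma 5** *Let $X,Y$ be nonnegative floating-point matrices with dimensions at most $d$, let $C=XY$, and let $0<\xi<1$. One product of integer matrices of the same shapes, with $O(\log(2d/\xi))$-bit entries, and linearly many further operations give a matrix $\tilde C\ge0$ with*
$$0\le C(i,t)-\tilde C(i,t)\le\xi\max_{t'}C(i,t').$$
*By transposition, the row maximum may be replaced by the column maximum.*

**Proof** Delete the zero rows of $Y$ and the matching columns of $X$. Scale each row of $Y$ by a power of two so that its maximum lies in $(1/2,1]$, and scale the matching column of $X$ inversely. This preserves $C$. Then scale each nonzero row of $X$ in the same way, which only rescales the rows of $C$.

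Every nonzero row of $C$ now has an entry above $1/4$. Rounding both factors down to multiples of $2^{-\nu}$ lowers each entry of the product by at most $2d\,2^{-\nu}$. Take $\nu=\lceil\log_2(8d/\xi)\rceil$, multiply exactly, and undo the row scaling. ∎

We run the algorithms with recentered blocks and subtraction-free transition steps. Matrix products use Lemma 5, with row maxima for $HE$ and column maxima for $FH$ and $EF$.

The other stages are the evaluation of $A$, $H$ and $B$, the entrywise scalings, and the summations. They involve no cancellation. With mantissas of $O(\log(TN/\xi))$ bits, each can return a lower estimate with relative error at most $\xi$. Thus all computed forward and backward variables, marked by tildes, are at most their true values. Put $\delta=C_0\xi e^\Delta$ for a sufficiently large constant $C_0$. We will choose $\xi$ so that $TN\delta$ is small.

**Backward pass.** By Lemma 4, the entries in a row of $HE$ are within a factor $e^\Delta$ of one another. The error of Lemma 5 is therefore at most $\xi e^\Delta$ times the true entry. By downward induction on $u$, the values $\tilde\eta(u,\cdot)$ and $\tilde\beta(u,\cdot)$ have relative error at most $(T-u)\delta$. In particular, we obtain $Z=\beta(0,\varnothing)$ with relative error at most $T\delta$.

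**Forward pass.** For $v\ge1$ and $\mathbf q\ne\varnothing$, define the local error
$$\rho(v,\mathbf q)=\sum_u\sum_{\mathbf p\in\operatorname{In}(\mathbf q)}\tilde\alpha(u,\mathbf p)\Psi_{\mathbf q}(u,v)-\tilde\alpha(v,\mathbf q)\ \ge0.$$
Let $G$ be the batch of $\mathbf q$. In one block, Lemma 5 contributes to this error at most
$$\xi B_{\mathbf q}(v)\max_{\mathbf q'\in G}(FH)(\mathbf q',v)\le\xi e^{2D}\sum_{\mathbf q'\in G}(FH)(\mathbf q',v)B_{\mathbf q'}(v).$$
Summed over the blocks, the right side equals $\xi e^{2D}\sum_{\mathbf q'\in G}\alpha(v,\mathbf q')$. The other stages contribute $O(\xi)\alpha(v,\mathbf q)$. By Lemma 4,
$$\rho(v,\mathbf q)\beta(v,\mathbf q)\le\delta\sum_{\mathbf q'\in G}\alpha(v,\mathbf q')\beta(v,\mathbf q')\le\delta Z.$$

The difference $\alpha-\tilde\alpha$ satisfies (2) with the added source term $\rho$. Its value at $(u,\mathbf p)$ is therefore the sum, over all $(v,\mathbf q)$, of $\rho(v,\mathbf q)$ times the total weight of paths from $(v,\mathbf q)$ to $(u,\mathbf p)$. A path visits a given boundary at most once. Hence, for each $u$,
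$$\sum_{\mathbf p}\big(\alpha(u,\mathbf p)-\tilde\alpha(u,\mathbf p)\big)\beta(u,\mathbf p)\le\sum_{v,\mathbf q}\rho(v,\mathbf q)\beta(v,\mathbf q)\le TN\delta Z.\tag{9}$$

**Marginals.** Each marginal has the form $Z^{-1}\sum_{\mathbf p}\alpha(u,\mathbf p)\phi(\mathbf p)$ for a single boundary $u$, where $0\le\phi(\mathbf p)\le\beta(u,\mathbf p)$. By (9), replacing $\alpha$ by $\tilde\alpha$ changes it by at most $TN\delta$. The errors in $\beta$, $\eta$ and $Z$ are relative errors of size $O(T\delta)$.

It remains to treat the product $EF$. First scale each row of the computed $E$ by a power of two so that its maximum lies in $(1/2,1]$. By Lemma 4 and the backward error bound, all its entries then lie in $[e^{-\Delta}/4,1]$. The entries in a column of the product are consequently within a factor $4e^\Delta$ of one another. Lemma 5 thus adds relative error at most $4\xi e^\Delta$, which is unchanged when the scaling is undone.

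The total error in $\log Z$ and in each marginal is $O(TN\delta)$. Choose $\xi=2^{-s}e^{-\Delta}/(C_1TN)$ for a sufficiently large constant $C_1$. All numbers then have $O(\ell D+s+\log(TN))$ bits, and the operation count of Theorem 1 gives the result. ∎

### A.7 Third Derivatives of Straight-line Programs

**Lemma 6** *If a straight-line program with $S$ steps computes the polynomial $Z$, then the third derivative of $Z$ at any nonnegative point has border rank at most $12S$.*

**Proof** Fix a point in the dense open set on which the program is correct. Every intermediate value $g$ is smooth near this point. Write $g_1$, $g_{12}$, $g_{123}$ and so on for its derivatives there in three variable directions. These are linear, bilinear and trilinear forms in the directions.

Let $\Pi$ be the set of ordered pairs $(a,b)$ of operands of a common step, allowing $a=b$. Then $|\Pi|\le4S$. Inputs and constants have zero second and third derivatives. By the chain rule and induction, every $g_{12}$ is a linear combination of the products $a_1b_2$ with $(a,b)\in\Pi$. The same holds for the other two pairs of directions.

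The chain rule also expresses $g_{123}$ as a linear combination of the terms
$$a_{123},\quad a_{12}b_3,\quad a_{13}b_2,\quad a_{23}b_1,\quad a_1b_2c_3,$$
where $a,b,c$ range over the operands of $g$. By induction again,
$$g_{123}=\sum_{(a,b)\in\Pi}\big(a_1b_2\,\Lambda^{ab}_3+a_1b_3\,\Lambda^{ab}_2+a_2b_3\,\Lambda^{ab}_1\big),$$
where each $\Lambda^{ab}_i$ is a linear form in direction $i$ that may depend on $g$. So the third derivative of $Z$ has rank at most $12S$ at the chosen point. Every nonnegative point is a limit of such points, and the third derivative of a polynomial is continuous. ∎

## Appendix B. An Example for the Algorithms

Let $\mathcal Y=\mathcal R=\{\mathsf a,\mathsf b\}$ and $T=L=3$. Both labels have weight $1$ on every segment. The only other pattern is $\mathsf{aba}$, with $a(u)=3$ and $b(v)=1$. The classes are $\{\mathsf a,\mathsf{aba}\}$ and $\{\mathsf b,\mathsf{ab}\}$, and
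$$\operatorname{In}(\mathsf a)=\{\varnothing,\mathsf a,\mathsf{aba},\mathsf b\},\quad \operatorname{In}(\mathsf{aba})=\{\mathsf{ab}\},\quad \operatorname{In}(\mathsf b)=\{\varnothing,\mathsf b,\mathsf{ab}\},\quad \operatorname{In}(\mathsf{ab})=\{\mathsf a,\mathsf{aba}\}.$$
The blocks are $\{0\}\times\{1\}$, $\{0,1\}\times\{2,3\}$ and $\{2\}\times\{3\}$. We list vectors in the order $(\mathsf a,\mathsf{aba},\mathsf b,\mathsf{ab})$.

Initially $\gamma(0,\cdot)=(1,0,1,0)$. Block 1 gives $\alpha(1,\cdot)=(1,0,1,0)$, so $\gamma(1,\cdot)=(2,0,1,1)$. Block 2 computes one product per class:
$$\begin{pmatrix}1&2\\0&0\end{pmatrix}\begin{pmatrix}1&1\\1&1\end{pmatrix}=\begin{pmatrix}3&3\\0&0\end{pmatrix},\qquad \begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&1\\1&1\end{pmatrix}=\begin{pmatrix}2&2\\1&1\end{pmatrix}.$$
It adds $(3,0,2,1)$ to both $\alpha(2,\cdot)$ and $\alpha(3,\cdot)$, so $\gamma(2,\cdot)=(5,1,3,3)$. Block 3 adds $(5,3,3,3)$, giving $\alpha(3,\cdot)=(8,3,5,4)$ and $Z=20$. This agrees with direct enumeration: there are 18 labeled segmentations, one of weight 3 and the rest of weight 1.
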